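\documentclass[conference,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ba{{\boldsymbol a}}\def\bb{{\boldsymbol b}}\def\be{{\boldsymbol e}}
\def\bg{{\boldsymbol g}}\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}\def\bA{{\boldsymbol A}}
\def\Pb{\mathsf P}\def\Ex{\mathsf E}\def\cG{\mathcal G}\def\cF{\mathcal F}
\def\supp{{\rm supp}}

\begin{document}
\title{SUBLINEAR COMPRESSIVE SENSING AT THE MINIMUM COLUMN WEIGHT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The column weight of a sparse measurement matrix is the energy spent on each signal entry. We determine the least weight that allows exact support recovery, and attain it with sublinear complexity. For $n$-dimensional $k$-sparse real signals with nonzero magnitudes at least $\delta$, in Gaussian noise of variance $\sigma^2$, the threshold is $w^*=2(\sigma/\delta)^2(\sqrt{\ln n}+\sqrt{\ln k})^2$. Below $(1-\epsilon)w^*$ every scheme fails, however many measurements it takes. At $(1+\epsilon)w^*$, a binary matrix with $O(k\log n)$ rows can be decoded in $n^{\epsilon}\max\{k,n^{0.172}\}$ operations. A second design needs only $O(k\log n)$ measurements and operations for all large $k$. Its weight is $O(\log n)$, and meets the threshold when $k=n^{o(1)}$. The generalized LDPC scheme of Chen and Guo uses weight $O(\log^2n)$ and $O(k\log^2n)$ measurements and operations.
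\end{abstract}

\section{Introduction}

A sparse signal is determined by far fewer linear measurements than it has entries~\cite{donoho}. In noise, a scheme has three costs: measurements, computation and energy. For a $\{0,\pm1\}$ matrix, the energy of a column is its weight. If every entry is measured separately $w$ times, exact support recovery has a sharp threshold at the value $w^*$ given above~\cite{butucea}. The same boundary appears for Gaussian designs~\cite{genovese,ndaoud}, and sparsified random designs are studied in~\cite{omidiran,chaabouni}. The procedures in these works examine all $n$ entries.

Sparse-graph codes bring the complexity below $n$~\cite{pawar,bakshi}. Chen and Guo~\cite{chenguo} place an error-control code in each measurement bin. Their scheme takes $O(k\log n)$ measurements and operations for a known discrete alphabet. For arbitrary real entries it takes $O(k\log^2n)$, with column weight $O(\log^2n)$. Li et al.~\cite{li} recover most of the support of a real signal of bounded dynamic range from $O(k\log n\log\log n)$ measurements, and all of it with a further logarithmic factor. The sketches of~\cite{larsen,nakos} have logarithmic column weight and complexity $k\,{\rm polylog}\,n$. None of these results identifies the constant in the weight. Energy is a central concern in unsourced random access~\cite{polyanskiy,amalladinne,fengler}, but there the amplitudes are known and a fraction of the support may be lost.

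In this paper, we show that compression and sublinear decoding need cost no energy to first order. To our knowledge, no earlier sublinear scheme attains $w^*$.

There are three contributions. First, Design I attains $w^*$ at every sparsity with $O(k\log n)$ measurements. Its complexity is sublinear when $k\le n^{1-\Omega(1)}$ and almost linear in $k$ when $k\ge n^{0.172}$. Second, Design II removes a factor $\log n$ from each of the three costs in the main theorem of~\cite{chenguo}, and attains $w^*$ when $k=n^{o(1)}$. Third, we prove that no real matrix of any size beats $w^*$. We do not attain $w^*$ with complexity $O(k\log n)$ when $k$ is a fixed power of $n$.

Several tools are borrowed. The hashing is that of~\cite{charikar}. Encoding indices and recovering them from lists or tables follows~\cite{porat,ngo,amalladinne}, and short random names are used in~\cite{larsen}. We also use information sets~\cite{prange}, concatenation~\cite{forney} and Gallager's bounding method~\cite{gallager}. The converse uses a truncated second moment~\cite{ingster} and a projection argument akin to adaptive sampling~\cite{deshpande}.

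\section{System Model}

The observation is
\begin{align}
\by=\bA\bx+\bz,
\end{align}
where $\bA\in\mathbb R^{m\times n}$ has columns $\ba_i$ and $\bz$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. The signal is any fixed element of $\mathcal X$, the set of vectors with at most $k$ nonzero entries, each of magnitude at least $\delta$. Signs are arbitrary and magnitudes are unbounded. Probabilities are taken over $\bz$ and the independent random matrix $\bA$.

Complexity counts arithmetic operations, comparisons and table accesses. As in~\cite{chenguo}, the decoder can look up the random choices that define $\bA$. We also keep sorted copies of them. These tables are prepared with $\bA$ and occupy $O(n^{1+\epsilon})$ words. Constants may depend on $\delta$, $\sigma$ and $\epsilon$.

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $L=\ln n$ and $\theta=\ln k/\ln n$. Define
\begin{align}
w^*&=2(\sigma/\delta)^2\big(\sqrt{\ln n}+\sqrt{\ln k}\big)^2,\\
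\tau(\theta)&=\max\Big\{\theta,\ \sqrt\theta+\tfrac\theta2-\tfrac12\sqrt{4\theta^{3/2}+5\theta^2}\Big\}.\label{eq:tau}
\end{align}
Outside the theorem statements we rescale so that $\sigma=1$.

\section{Measurement Matrix Design}

Both designs use the following block of rows, which we call a \emph{probe}. Suppose each index $i$ carries a label $f(i)\in\mathcal U$, and let $v_u=\sum_{i:f(i)=u}x_i$. A probe of depth $r$ uses independent uniformly random maps $h_1,\dots,h_r:\mathcal U\to[\kappa k]$ and measures
\begin{align}
y_{l,p}=\sum_{i:\,h_l(f(i))=p}x_i+z_{l,p},\qquad l\in[r],\ p\in[\kappa k].
\end{align}
It is binary, with $\kappa kr$ rows and column weight $r$. The estimate $\hat v_u$ is the average of the readings $y_{l,h_l(u)}$ after the $\lfloor\alpha r\rfloor$ largest and the $\lfloor\alpha r\rfloor$ smallest are discarded. It takes $O(r)$ operations. The constants $\alpha,\kappa$ are fixed in Lemma~\ref{lem:probe}. Below, $\eta\in(0,1)$ and $\gamma\in(0,\delta/4)$ are small constants.

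\emph{Design I.} Consider first a single probe with $f(i)=i$. It behaves like direct measurement, so it attains $w^*$, but $n$ labels must be scanned. We therefore spread the same energy over several probes with short labels. Two difficulties arise. Entries with a common label may cancel, and a zero entry may look large by sharing labels with nonzero ones. The label length is chosen to control both effects. Let
\begin{gather*}
R=\ln(n/k)+\eta L,\qquad K=\ln k+\eta L,\qquad N=R+K,\\
T=N\tau(K/N),\qquad C=(\sqrt N+\sqrt K)^2,\qquad B=\lceil6/\eta\rceil,\\
\lambda=\frac{R+T}B,\qquad Q=\lceil e^\lambda\rceil,\qquad r=\Big\lceil\frac{2C}{B(\delta-2\gamma)^2}\Big\rceil .
\end{gather*}
Partition $[n]$ uniformly at random into $k$ bins whose sizes differ by at most one. Let $b(i)$ be the bin of $i$. Give each index independent uniform symbols $c_1(i),\dots,c_B(i)\in[Q]$. For $j\in[B]$, block $j$ of $\bA$ is a probe of depth $r$ with labels $(b(i),c_j(i))$. One more probe, with $f(i)=i$ and depth $\lceil\eta L\rceil$, is used to estimate values.

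\emph{Design II.} We use the codes of Guruswami and Indyk~\cite{gi}. For every rate $\varrho\in(0,1)$ and small $\zeta>0$, they have a constant-size alphabet and relative distance at least $1-\varrho-\zeta$. They can be encoded, and decoded from a fraction $(1-\varrho-\zeta)/2$ of errors, in linear time. Consecutive available lengths have bounded ratio. Interleaving enlarges the alphabet without changing the rate or the correctable fraction.

Give each index an independent uniform \emph{name} $\nu(i)\in[k^3]$. The matrix has three parts.

1) The verification part is a probe with labels $\nu(i)$ and depth $O(\log k)$.

2) The name part is a generalized LDPC matrix as in~\cite{chenguo}. Each name joins one random bin in each of three groups of $5k$ bins. Names are encoded by a code of length $B_1=\Theta(\log k)$, alphabet $[Q_1]$ and relative distance at least $1-2^{-9}$. Writing each symbol as a unit vector gives $\bg_\nu\in\{0,1\}^{Q_1B_1}$. A bin measures $\sum x_i\bg_{\nu(i)}$ over its members. Each row is repeated a constant number $r_1$ of times, and the repetitions are averaged.

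3) The index part uses a code of rate $1-\eta$ over a large constant alphabet $[Q_2]$ that corrects a fraction $\eta/4$ of errors. Pad the index to $L+C_1\ln k$ nats, where $C_1$ is a large constant. Cut it into $O(1)$ pieces of one available length, at most $\eta$ times the total, padding the last piece. Encode each piece. Every code position gets a probe of depth $r_2=\lceil2\ln Q_2/(\delta-4\gamma)^2\rceil$, in which the label of $i$ is $\nu(i)$ together with its code symbol.

\section{Recovery Algorithm Design}

\emph{Design I.} Bins are decoded separately, so fix a bin $b$. The \emph{score} and the \emph{deficit} of symbol $s$ in block $j$ are
\begin{align*}
\phi_j(s)&=\tfrac r2\min\big\{(|\hat v_{(b,s)}|-\gamma)_+,\ \delta\big\}^2,\\
d_j(s)&=(\lambda-\phi_j(s))_+,
\end{align*}
where $\hat v$ is computed from block $j$. The deficit of an index is $D(i)=\sum_jd_j(c_j(i))$. For a set $F$ of indices in the bin, let $c_j(F)$ be the set of their symbols in block $j$, and define
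\begin{align}
Z(F)&=\sum_j\ \max_{s\notin c_j(F)}(\phi_j(s)-\lambda)_+,\\
\Phi(F)&=T|F|+\sum_j\sum_{s\in c_j(F)}(\phi_j(s)-\lambda).
\end{align}
An empty maximum is zero. The deficit ranks the candidates, and $\Phi$ decides how many to accept. The quantity $Z(F)$ is the excess score that $F$ leaves unexplained, and it decides how long to search.

Call $J\subseteq[B]$ an \emph{information set} if $|J|\lambda\ge R$. Let $W_\Delta$ consist of the indices $i$ in the bin with $\sum_{j\in J}d_j(c_j(i))\le\Delta$ for some information set $J$. It contains $F_\Delta=\{i:b(i)=b,\ D(i)\le\Delta\}$. To compute $W_\Delta$, sort the symbols of each block by deficit. For each $J$, list the symbol tuples of total deficit at most $\Delta$ by depth-first search. Look each tuple up in a table of the indices sorted by bin and by their symbols on $J$. The estimated support is the union over all bins of the outputs of Algorithm~\ref{alg}.

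\begin{algorithm}
\caption{Bin search}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: the scores $\phi_j(s)$ of one bin.
\STATE \textit{Search:} Compute $W_\Delta$ and $F_\Delta$ for $\Delta=0,1,\dots$, and stop as soon as $\Delta\ge Z(F_\Delta)+T-K$.
\STATE \textit{Ranking:} Sort $W_\Delta$ by increasing $D$. Let $P_p$ be its first $p$ elements, for $0\le p\le\bar p=\min\{\lfloor L\rfloor,|W_\Delta|\}$.
\STATE \textit{Cut:} Return $P_p$ for the least $p$ such that $\Phi(P_{p'})-\Phi(P_p)<K$ whenever $p<p'\le\bar p$.
\end{algorithmic}
\end{algorithm}

\emph{Design II.} To test a bin, project its measurement orthogonally to the vectors $\bg_\nu$ of its accepted names. In each code position take the symbol of largest magnitude, and decode. Accept the resulting name $\nu$ if some index carries it and the verification part gives $|\hat v_\nu|>\delta/2$. Test every bin once, and again whenever one of its names is newly accepted. Since we project instead of subtracting estimates, errors do not propagate.

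Then, for each accepted $\nu$ and each probe of the index part, take the symbol $s$ that maximizes $|\hat v_{(\nu,s)}|$. Decode the index $i$ and set $\hat x_i=\hat v_\nu$.

Either decoder declares failure if it exceeds its operation budget.

\section{Main Results and Proof}

\begin{theorem}\label{thm:sharp}
For any $\delta,\sigma,\epsilon>0$ there is $n_0$ such that the following holds for $n>n_0$ and $1\le k\le n$. For every $\bx\in\mathcal X$, Design I achieves $\Pb\{\supp(\hat\bx)\ne\supp(\bx)\}<\epsilon$, and $\Pb\{|\hat x_i-x_i|^2\ge\epsilon\}<\epsilon$ for each $i$. The matrix is binary, with $O(k\log n)$ rows and column weight at most $(1+\epsilon)w^*$. Decoding takes at most $n^{\tau(\theta)+\epsilon}\le n^\epsilon\max\{k,n^{3-2\sqrt2}\}$ operations.
\end{theorem}

\begin{theorem}\label{thm:linear}
For any $\delta,\sigma,\epsilon>0$ there is $k_0$ such that the following holds for $k_0<k\le n$. For every $\bx\in\mathcal X$, with probability above $1-\epsilon$, Design II recovers the support and achieves $\max_i|\hat x_i-x_i|^2<\epsilon$. It uses $O(k\log n)$ measurements and operations. The matrix is binary, with column weight at most $(2+\epsilon)(\sigma/\delta)^2\ln n+O(\log k)$.
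\end{theorem}

\begin{theorem}\label{thm:converse}
For any $\epsilon\in(0,1)$ there is $n_0$ such that the following holds for $n>n_0$ and $1\le k\le n$. Let $\bA$ be a real matrix, possibly random and with any number of rows, such that $\|\ba_i\|^2\le(1-\epsilon)w^*$ for all $i$. For every decoder there is $\bx\in\mathcal X$ whose support is recovered with probability less than $\epsilon$.
\end{theorem}

We begin by showing that a probe imitates direct Gaussian measurement, whatever the magnitudes. Call a label \emph{active} if a support index carries it.

\begin{lemma}\label{lem:probe}
For any $\gamma,\Gamma>0$ there are $\alpha,\kappa$ with the following property. For every depth $r$ and every fixed labeling, there are standard Gaussian variables $\xi_u$, independent over the active labels, such that every $u\in\mathcal U$ satisfies
\begin{align}\label{eq:acc}
|\hat v_u-v_u-\xi_u/\sqrt r|\le\gamma
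\end{align}
with probability at least $1-2e^{-\Gamma r}$.
\end{lemma}
\begin{IEEEproof}
Let $c=4\Gamma+2$, $\alpha=\min\{1/4,\gamma^2/(32c)\}$ and $q=\lfloor\alpha r\rfloor$. Take $\kappa$ with $2\kappa^{-\alpha}\le e^{-\Gamma}$. Call reading $l$ of $u$ dirty if another active label has the same image under $h_l$. Readings are dirty independently, each with probability at most $1/\kappa$. So more than $q$ are dirty with probability at most $2^r\kappa^{-\alpha r}\le e^{-\Gamma r}$.

Form $\bz'\in\mathbb R^r$ from the noise in the clean readings and from fresh standard Gaussians in place of the dirty ones. Put $\xi_u=\sum_lz'_l/\sqrt r$. Distinct active labels use disjoint variables, which gives independence. Also $\Pb\{\|\bz'\|^2>cr\}\le2^{r/2}e^{-cr/4}\le e^{-\Gamma r}$.

Suppose neither bad event occurs. Changing $q$ entries moves each order statistic by at most $q$ ranks. Hence, after $v_u$ is subtracted from each reading, the retained sum lies between the sums of the $r-2q$ smallest and the $r-2q$ largest entries of $\bz'$. Both are within $\sqrt{2q}\|\bz'\|$ of $\sum_lz'_l$. The left side of \eqref{eq:acc} is therefore at most
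\[
\frac{\sqrt{2q}\|\bz'\|+2q\|\bz'\|/\sqrt r}{r-2q}\le4\sqrt{2\alpha c}\le\gamma .
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

For $t>0$, the inequality $(1-\theta+t)(1+\theta/t)\le(1+\sqrt\theta)^2$ is equivalent to
\begin{align}\label{eq:quad}
(t-\sqrt\theta)^2\le\theta(\theta+t).
\end{align}
The second term in \eqref{eq:tau} is the smaller root of \eqref{eq:quad}, and $t=\sqrt\theta$ satisfies \eqref{eq:quad}. Thus $\tau(\theta)$ is the least $t\ge\theta$ that satisfies it, and $\tau(\theta)\le\sqrt\theta$. Applying this to $K/N$ gives
\begin{align}\label{eq:par}
K\le T\le N,\qquad(R+T)(1+K/T)\le C.
\end{align}
In particular $Q\le2n^\eta$.

Let $\theta_0=3-2\sqrt2$. For $\theta\ge\theta_0$ the value $t=\theta$ satisfies \eqref{eq:quad}, so $\tau(\theta)=\theta$. For $\theta\le\theta_0$ we claim $\tau(\theta)\le\theta_0$. This is clear if $\sqrt\theta\le\theta_0$. Otherwise $t=\theta_0$ satisfies \eqref{eq:quad}, because $\sqrt{g^2+\theta_0}+\theta_0/g$ decreases to $1$ on $0<g\le\sqrt{\theta_0}$. This proves the last inequality of the theorem.

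Since $r=\Theta(L)$, we can fix a constant $\Gamma\ge\delta^2$ with $\Gamma r\ge2L$ in Lemma~\ref{lem:probe}. Let $\cF$ record the partition, the symbols of the support indices, the hash values and variables $\xi_u$ of the active labels, and the noise. It determines $\by$. Given $\cF$, the scores of inactive labels are independent, and identically distributed within each block. The symbols of indices outside the support are uniform and independent of $\cF$ and of all scores.

Let $\cG\in\cF$ be the event that
\begin{itemize}
\item each bin has at most $L$ support indices;
\item \eqref{eq:acc} holds for all active labels of the $B$ blocks;
\item $\Ex[e^{\phi}\mid\cF]\le L$ for the score $\phi$ of an inactive label, in each block.
\end{itemize}
A given bin has $t$ or more support indices with probability at most $2^t/t!$. The second condition fails with probability at most $2kB/n^2$. For an inactive label, Lemma~\ref{lem:probe} gives
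\[
\Ex e^\phi\le\Ex e^{\min\{\xi^2,r\delta^2\}/2}+2e^{r\delta^2/2-\Gamma r}\le\delta\sqrt r+4=O(\sqrt L).
\]
Markov's inequality, used once per block, now yields $\Pb\{\cG\}\to1$.

Put $a=\sqrt r(\delta-2\gamma)$. If label $u$ is carried by exactly one support index $i$, call it \emph{private} and set
\[
X_u=\tfrac12\min\{(a+{\rm sgn}(x_i)\xi_u)_+,\ a\}^2 .
\]
For other active labels set $X_u=0$, which allows for any cancellation. On $\cG$, each active label has score at least $X_u$. Given the partition and the symbols, the $X_u$ are independent. For private $u$ and $\rho>0$,
\begin{align}\label{eq:mgf}
\Ex e^{-\rho X_u}&\le e^{-a^2/2}+e^{-\rho a^2/2}+\Ex e^{-\rho(a+\xi_u)^2/2}\notag\\
&\le3\exp\Big(-\frac{\rho\,C}{(1+\rho)B}\Big).
\end{align}

Let $\cG'$ be the intersection of $\cG$ with two more conditions. First, in every bin and block,
\begin{align}\label{eq:list}
\sum_{s\in[Q]}e^{-d_j(s)}\le7L.
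\end{align}
Second, no more than $L$ indices of a bin agree on an information set. On $\cG$, active labels contribute at most $L$ to \eqref{eq:list}. Given $\cF$, the other terms are independent, lie in $[0,1]$, and have total mean at most $Qe^{-\lambda}L\le2L$. Their sum exceeds $6L$ with probability at most $e^{2(e-1)L-6L}\le n^{-2}$. A bin has at most $2e^Rn^{-\eta}$ indices, so the second condition fails with probability at most $2^Bn(2n^{-\eta})^{L-1}$. Hence $\Pb\{\cG'\}\to1$.

Fix a bin and let $S$ be its set of support indices. We write $\lesssim$ for an inequality up to a factor $L^{O(1)}$. An event is \emph{rare} if its intersection with $\cG'$ has probability $\lesssim e^{-K}$. Expectations of functions of the $X_u$ are taken for a fixed partition with $|S|\le L$. Blocks are then independent.

\begin{lemma}\label{lem:rank}
Outside a rare event, each $i\in S$ satisfies the following. (a) $D(i)\le T$, and $D(i)<D(i')$ for all $i'\notin S$ in the bin. (b) The blocks in which $i$ has a private label form an information set.
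\end{lemma}
\begin{IEEEproof}
Let $\rho=K/T\le1$. In a given block, the label $u$ of $i$ is shared within $S$ with probability at most $L/Q$. By \eqref{eq:par} and \eqref{eq:mgf},
\[
\Ex e^{\rho(\lambda-X_u)_+}\le\frac LQe^{\rho\lambda}+1+3e^{\rho\lambda-\frac{\rho C}{(1+\rho)B}}\le L+4 .
\]
Multiplying over the blocks gives
\begin{align}\label{eq:D}
\Ex\big[e^{\rho D(i)}1_\cG\big]\lesssim1 .
\end{align}
Condition on $\cF$ and on scores that satisfy \eqref{eq:list}. For $i'\notin S$,
\[
\Ex e^{-D(i')}\le(7L/Q)^B\lesssim e^{-R-T}.
\]
There are at most $e^R$ such indices. By Markov's inequality, (a) fails with conditional probability $\lesssim\min\{1,e^{D(i)-T}\}\le e^{\rho D(i)-K}$. By \eqref{eq:D}, this failure is rare.

The label of $i$ is shared in more than $K/\lambda$ blocks with probability at most $(2L)^Be^{-K}$. Otherwise its set $J$ of private blocks has $|J|\lambda\ge R+T-K\ge R$. A union bound over $i\in S$ completes the proof.
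\end{IEEEproof}

The next lemma is where the exact value of $C$ is needed.

\begin{lemma}\label{lem:cut}
Outside a rare event, the following hold. (a) $\Phi(S\cup G)-\Phi(S)<K$ for every set $G$ of at most $L$ indices of the bin outside $S$. (b) $\Phi(S)-\Phi(F)\ge K$ for every $F\subsetneq S$.
\end{lemma}
\begin{IEEEproof}
(a) Condition on $\cF$ within $\cG$, and add the indices of $G$ one at a time. In each block, an index repeats an earlier symbol with probability at most $2L/Q$. Otherwise it brings a new inactive label, for which $\Ex e^{\phi-\lambda}\le Le^{-\lambda}$. Hence
\[
\Ex e^{\Phi(S\cup G)-\Phi(S)}\le\big(e^T(3Le^{-\lambda})^B\big)^{|G|}=\big((3L)^Be^{-R}\big)^{|G|}.
\]
The sum over nonempty $G$ is at most $\sum_{s\ge1}(2(3L)^Bn^{-\eta})^s\le1$. Markov's inequality gives (a).

(b) Let $g=\sqrt{K/N}\le1$, so that $C=(1+g)^2N$. Fix $F$, and put $U=S\setminus F$ and $s=|U|$. Call a label \emph{new} if $U$ carries it and $F$ does not. On $\cG$ we have $\Phi(S)-\Phi(F)\ge\sum_jY_j$, where
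\[
Y_j=sT/B+\sum_{u\text{ new in block }j}(X_u-\lambda).
\]
In block $j$, reveal the symbols of $F$ and then those of $U$ in order. Each index of $U$ either opens a new label or repeats that of a specified earlier index. There are at most $L^s$ such patterns, and each specified repetition has probability at most $e^{-\lambda}$. By \eqref{eq:mgf}, a pattern contributes at most $3^se^{-H/B}$ to $\Ex e^{-gY_j}$, where $H$ is the sum of the following terms.
\begin{itemize}
\item An index of $U$ with a private label gives
\[
\tfrac{gC}{1+g}-g(R+T)+gT=g^2N+gK=(1+g)K.
\]
\item An index of $U$ on a label of $F$ gives
\[
(R+T)+gT\ge(1+g)K.
\]
\item A new label carried by $t\ge2$ indices gives
\[
(t-1-g)(R+T)+gtT\ge(t-1)(1+g)K.
\]
\end{itemize}
Here we used $T\ge K$. Since $t-1\ge t/2$, we get $H\ge\lceil s/2\rceil(1+g)K$. Therefore
\begin{align*}
\Pb\Big\{\sum_jY_j<K\Big\}&\le e^{gK}(3L)^{sB}e^{-\lceil s/2\rceil(1+g)K}\\
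&\le(3L)^{sB}e^{-\lceil s/2\rceil K}.
\end{align*}
There are at most $L^s$ sets $U$ of size $s$, and $K\ge\eta L$. The sum over $s\ge1$ is thus $\lesssim e^{-K}$.
\end{IEEEproof}

Since $ke^{-K}=n^{-\eta}$, with probability $1-o(1)$ the event $\cG'$ and the conclusions of both lemmas hold in all bins. Call this event $\mathcal E$ and assume it.

\emph{Correctness.} We claim that $S\subseteq W_\Delta$ when the search stops. Take $i\in S\setminus F_\Delta$. By Lemma~\ref{lem:rank}(a), $F_\Delta\subseteq S\setminus\{i\}$. Let $J$ be the information set of private blocks of $i$. For $j\in J$ we have $c_j(i)\notin c_j(F_\Delta)$. Write $\phi_j=\phi_j(c_j(i))$. Lemma~\ref{lem:cut}(b) with $F=S\setminus\{i\}$ says that $\sum_{j\in J}(\phi_j-\lambda)\ge K-T$. Hence
\begin{align*}
\sum_{j\in J}d_j(c_j(i))&=\sum_{j\in J}(\phi_j-\lambda)_+-\sum_{j\in J}(\phi_j-\lambda)\\
&\le Z(F_\Delta)+T-K\le\Delta,
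\end{align*}
which proves the claim. Lemma~\ref{lem:rank}(a) now gives $S=P_{|S|}$. The cut rejects every $p<|S|$ by Lemma~\ref{lem:cut}(b), and accepts $p=|S|$ by Lemma~\ref{lem:cut}(a). So the support is exact. On it, $\hat x_i$ is read from the last probe. By Lemma~\ref{lem:probe}, each such estimate has error at most $2\gamma$ with probability $1-o(1)$.

\emph{Complexity.} Computing and sorting the scores of a bin costs $\lesssim n^\eta$. The search has $O(L)$ rounds, because $Z\le Br\delta^2/2$. By \eqref{eq:list}, any set of blocks has at most $(7L)^Be^\Delta$ tuples of deficit at most $\Delta$. Each lookup returns at most $L$ indices. So a round costs $\lesssim e^\Delta+n^\eta$, and the ranking and cut cost no more.

Once $\Delta\ge D(i)$ for all $i\in S$, we have $Z(F_\Delta)\le Z(S)$. The final $\Delta$ therefore satisfies
\[
e^{\Delta-1}\le\sum_{i\in S}e^{D(i)}+e^{Z(S)+T-K}.
\]
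On $\mathcal E$ we have $e^{D(i)}\le e^{T-K}e^{(K/T)D(i)}$, to which \eqref{eq:D} applies. On $\cG$ we have
\[
\Ex[e^{Z(S)}\mid\cF]\le(1+Qe^{-\lambda}L)^B\lesssim1 .
\]
The total cost, restricted to $\mathcal E$, thus has expectation $\lesssim k(n^\eta+e^{T-K})\le2e^T$. As $\tau$ is uniformly continuous, $T\le(\tau(\theta)+\epsilon/2)L$ for small $\eta$. By Markov's inequality, the budget $n^{\tau(\theta)+\epsilon}$ is exceeded with probability $o(1)$.

The column weight is $Br+\lceil\eta L\rceil$, which is at most $(1+\epsilon)w^*$ for small $\eta,\gamma$ and large $n$. The number of rows is $\kappa k$ times the weight. This proves Theorem~\ref{thm:sharp}.

\subsection{Proof of Theorem~\ref{thm:linear}}

With probability $1-O(1/k)$, the support indices have distinct names. Condition on this. Their bins are then uniform, mutually independent, and independent of the names. Each of the following statements holds with probability $1-O(1/k)$.

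1) \emph{All $k^3$ names satisfy $|\hat v_\nu-v_\nu|\le2\gamma$.} This follows from Lemma~\ref{lem:probe} and a union bound, if the depth is a large multiple of $\ln k$. So a name passes verification exactly when it is active.

2) \emph{Every nonempty set of active names has a bin containing exactly one of them.} Otherwise some $s\ge2$ names occupy at most $s/2$ bins in each group. This has probability at most
\[
\sum_{s=2}^k\Big(\frac{ek}s\Big)^s\Big(\frac{es}{10k}\Big)^{3s/2}\le\sum_{s\ge2}2^{-s}\frac sk .
\]

3) \emph{Each bin has at most $\frac12\ln k$ active names, and its averaged noise has norm at most $\delta\sqrt{B_1}/8$.} The load reaches $t$ with probability at most $1/t!$. The noise bound fails with probability at most $2^{Q_1B_1/2}e^{-r_1\delta^2B_1/256}$, which is below $k^{-2}$ for large $r_1$.

4) \emph{For each active name $\nu$ in a bin, the projection of $\bg_\nu$ onto the span $V$ of the bin's other active codewords has norm at most $\sqrt{B_1}/8$.} By 3), the unit sphere of $V$ has a $\frac12$-net of size at most $5^{\dim V}\le k$. A violating codeword, normalized, has inner product at least $1/16$ with a net point. Distinct normalized codewords have inner product at most $1/512$. If $M$ violators share a net point, the squared norm of their sum gives $M^2/256\le M+M^2/512$, so $M\le512$. Given the other active names, $\nu$ is uniform over at least $k^3-k$ values, of which at most $512k$ violate the bound. A union bound over at most $3k$ pairs proves 4).

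Suppose a bin is tested when exactly one of its active names, $\nu$, is not yet accepted. By 3) and 4), the projected measurement divided by $v_\nu$ is within $\sqrt{B_1}/4$ of $\bg_\nu$. Each wrong symbol accounts for squared error at least $1/2$. So at most $B_1/8$ symbols are wrong, and $\nu$ is decoded. By 1) and 2), exactly the active names are eventually accepted.

A bin with $t$ active names is tested at most $t+1$ times. With Gram--Schmidt, each test costs $O((t+1)^2\log n)$. The loads have bounded third moments. By Markov's inequality, the total is $O(k\log n)$ except with probability $\epsilon/2$.

In the index part, compare each $|\hat v_{(\nu,s)}|$ with $\delta-2\gamma$. By Lemma~\ref{lem:probe} with $\Gamma=\delta^2$, a given symbol of a given active name is wrong with probability at most
\[
2e^{-\gamma^2r_2/2}+2Q_2e^{-(\delta-3\gamma)^2r_2/2}+2Q_2e^{-\delta^2r_2}.
\]
This is at most $\eta/8$ for large $Q_2$. Given the names, these errors are independent across positions. For large $C_1$, every encoded piece has length at least $64\eta^{-2}\ln k$. By Hoeffding's inequality, it has more than a fraction $\eta/4$ of errors with probability at most $k^{-2}$. So all indices are decoded with probability $1-O(1/k)$, at cost $O(\log n)$ each. The values are accurate by 1).

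The index part has column weight at most
\[
r_2\,\frac{(1+\eta)(L+C_1\ln k)}{(1-\eta)\ln Q_2},
\]
and the other parts have weight $O(\log k)$. The number of rows is $O(k)$ times the weight. Taking $\eta,\gamma$ small and $Q_2$ large proves Theorem~\ref{thm:linear}.

\subsection{Proof of Theorem~\ref{thm:converse}}

We attenuate one support entry until it cannot be located, and show that the attenuation goes unnoticed. Rescale the columns so that $\delta=1$, and write $(1-\zeta)^2=1-\epsilon$. Then $\|\ba_i\|^2\le E$, where $\sqrt E=(1-\zeta)(\sqrt{2L}+\sqrt{2\ln k})$.

We first recall the strong converse for a single index. Let $I$ be uniform on $[n]$, and observe $\bb_I+\bz$ with $\|\bb_i\|\le(1-\zeta')\sqrt{2L}$ for a constant $\zeta'\in(0,1)$. Under hypothesis $i$, the log-likelihood ratio against pure noise is Gaussian with mean at most $(1-\zeta')^2L$ and variance at most $2L$. It exceeds $(1-\zeta')L$ with probability $o(1)$. So any estimator satisfies
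\begin{align}\label{eq:single}
\Pb\{\hat I=I\}\le o(1)+\frac1n\sum_in^{1-\zeta'}\,\Pb_{\rm noise}\{\hat I=i\}=o(1).
\end{align}
If $\ln k\le\zeta^2L/4$, then $\sqrt E\le(1-\zeta/2)\sqrt{2L}$, and \eqref{eq:single} already proves the theorem. Assume $k>n^{\zeta^2/4}$, and let $h=\lfloor k/L\rfloor$.

Let $J_1,\dots,J_h,I_1,\dots,I_h$ be independent and uniform on $[n]$. Let $\bb_i^{s}$ be the component of $\ba_i$ orthogonal to $\ba_{J_1},\dots,\ba_{J_s}$. Then
\[
\|\bb_i^s\|^2-\|\bb_i^{s+1}\|^2\ge\langle\bb_i^s,\bb_{J_{s+1}}^s\rangle^2/E .
\]
Average over $i$, the $J_l$ and $\bA$, and sum over $0\le s<h$. For some fixed $s<h$, the vectors $\bb_i=\bb_i^s$ satisfy
\begin{align}\label{eq:orth}
\Ex\langle\bb_{I_1},\bb_{I_2}\rangle^2\le E^2/h .
\end{align}
Let $\omega_1,\dots,\omega_s$ be uniform on $[1,\Omega]$ and $t$ uniform on $[h]$, all independent. With $\mu=\sqrt{\ln k}/(\sqrt L+\sqrt{\ln k})$ and unit vectors $\be_i$, put
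\[
\bx=\sum_{l\le s}\omega_l\be_{J_l}+\sum_{l\le h}\be_{I_l},\qquad\bx'=\bx-\mu\be_{I_t}.
\]
The signal $\bx$ lies in $\mathcal X$, is independent of $\bA$, and has the same support as $\bx'$.

Suppose the decoder receives $\bA\bx'+\bz$ and is told everything except $I_t$ and $\bz$. It is left with $(1-\mu)\ba_{I_t}+\bz$, and $(1-\mu)\sqrt E=(1-\zeta)\sqrt{2L}$. The support reveals $I_t$ unless $I_t$ repeats another index, which has probability at most $2h/n\to0$. By \eqref{eq:single}, the support is found with probability $o(1)$.

It remains to show that, given $\bA$ and the indices, the laws of $\bA\bx'+\bz$ and $\bA\bx+\bz$ have expected total variation distance $o(1)$. The vector $\ba_{I_t}-\bb_{I_t}$ is a combination of $\ba_{J_1},\dots,\ba_{J_s}$, so it can be absorbed in a fixed shift of the $\omega_l$. By dominated convergence, for large enough $\Omega$ we may replace $\bA\bx'+\bz$ by $\bA\bx+\bz-\mu\bb_{I_t}$ at an expected cost of $1/n$.

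The likelihood ratio of $\bz-\mu\bb_{I_t}$ against $\bz$ is $h^{-1}\sum_l\Lambda_l$, where
\[
\Lambda_l=\exp\big(-\mu\langle\bz,\bb_{I_l}\rangle-\mu^2\|\bb_{I_l}\|^2/2\big).
\]
Let $M=k^{1-\zeta}$ and $\tilde\Lambda_l=\min\{\Lambda_l,M\}$. Since $\mu^2E/2=(1-\zeta)^2\ln k$, the tail bound used for \eqref{eq:single} gives $\Ex[\Lambda_l-\tilde\Lambda_l]=o(1)$. The average of $\tilde\Lambda_l\tilde\Lambda_{l'}$ over $\bz$ is at most $\min\{M,\exp(\mu^2\langle\bb_{I_l},\bb_{I_{l'}}\rangle)\}$. For $l\ne l'$, \eqref{eq:orth} shows that this inner product exceeds $1/L$ with probability at most $L^2E^2/h$. Therefore
\[
\Ex\Big(\frac1h\sum_l\tilde\Lambda_l\Big)^2\le\frac Mh+e^{1/L}+\frac{ML^2E^2}h=1+o(1).
\]
The mean of $h^{-1}\sum_l\tilde\Lambda_l$ is $1-o(1)$, so $\Ex|h^{-1}\sum_l\Lambda_l-1|\to0$. The success probability averaged over $\bx$ is thus $o(1)$. This proves Theorem~\ref{thm:converse}.

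The order of the number of measurements is also optimal at this weight. Apply Fano's inequality to a uniform support of size $k$ with random values $\pm\delta$. For column weight $w$ and error probability $\epsilon$, it gives
\[
(1-\epsilon)k\ln\frac nk-\ln2\le\frac m2\ln\Big(1+\frac{kw\delta^2}m\Big)\le\frac\delta2\sqrt{mkw}.
\]
So $w=O(\log n)$ forces $m=\Omega(k\log n)$ when $k\le n^{1-\Omega(1)}$.

\section{Numerical Values}

The table evaluates the threshold and the decoding exponent of Theorem~\ref{thm:sharp} for $k=n^\theta$. The entries come from the formulas, and no simulation was run. The hidden constants grow quickly as $\epsilon\to0$, so the results are asymptotic.
\begin{center}
\begin{tabular}{c|ccccc}
$\theta$&0.01&0.1&0.172&0.25&0.5\\\hline
$w^*\delta^2/(\sigma^2\ln n)$&2.42&3.46&4.00&4.50&5.83\\
$\tau(\theta)$&0.071&0.156&0.172&0.25&0.5
\end{tabular}
\end{center}
The exponent equals $\theta$ once the energy reaches $4\ln n$. This corresponds to the cutoff rate of the wideband Gaussian channel, which is half its capacity~\cite{gallager}. We do not know whether $w^*$ can be attained with almost linear complexity for $0<\theta<3-2\sqrt2$.

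\end{document}
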